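# Critical Dimensions for the Boundary Effect of a Smoothing Spline

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We ask whether the boundary bias of a multivariate smoothing spline can be removed by weighting the observations or by placing them differently. The answer depends on the dimension $d$. For a generic smooth function on a smoothly bounded domain or a cube, nonrandom weights on evenly spread observations can restore the boundary-free rate of convergence if and only if $d\le 2$. When the observation points may also be chosen, that rate can be restored if and only if $d\le 4$.

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set. The data are

$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i\in\overline\Omega,\quad i=1,\dots,n,\tag{1}$$

with uncorrelated errors of mean zero and variance $\sigma^2>0$. Points may be repeated. Fix an integer $m>d/2$. The weighted smoothing spline $\hat f$ minimizes

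$$\sum_{i=1}^n w_i[f(t_i)-Y_i]^2+J(f),\qquad J(f)=\int_{\mathcal O}|\nabla^m f|^2,\tag{2}$$

where $\nabla^m f$ is the tensor of all derivatives of order $m$. We treat both usual choices of $\mathcal O$:

- *Case N:* $\mathcal O=\Omega$, and $f$ ranges over $\mathcal H=H^m(\Omega)$.
- *Case T* (the thin plate spline): $\mathcal O=\mathbb R^d$, and $\mathcal H=\{f\in H^m_{\rm loc}(\mathbb R^d):J(f)<\infty\}$.

The weights are nonnegative, and neither they nor the $t_i$ depend on the $Y_i$. We assume that the points of positive weight determine polynomials of degree less than $m$, so that $\hat f$ is unique. The ordinary smoothing spline has $w_i=1/(n\lambda)$. Accuracy is measured by the integrated mean squared error

$$\mathrm{IMSE}=E\int_\Omega(\hat f-g)^2 .\tag{3}$$

Rice and Rosenblatt [12] showed, for periodic splines on an interval, that the behavior of $g$ at the endpoints can dictate the order of (3). They raised the question of how to modify the procedure, and predicted that the effect might be more severe in several dimensions. We confirm this prediction by finding the exact order of (3) after optimization over all weights, and over all weights and designs. In Case N the results include fractal boundaries. We also show that an arbitrarily small nonlocal change of the penalty in Case N removes the effect in every dimension.

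## 2. Statement and Discussion of Results

We call $\Omega$ a *$D$-domain*, where $d-1\le D<d$, if it has the following properties.

- (D1) There is a bounded extension operator $H^m(\Omega)\to H^m(\mathbb R^d)$.
- (D2) For $x\in\partial\Omega$ and $r\le1$, both $B(x,r)\cap\Omega$ and $B(x,r)\setminus\Omega$ have volume at least $cr^d$.
- (D3) For $x\in\partial\Omega$ and $r\le R\le 1$, maximal $r$-separated subsets of $\partial\Omega\cap B(x,R)$ have $\asymp(R/r)^D$ points.

Lipschitz domains are $D$-domains with $D=d-1$ [15]. The Koch snowflake is one with $D=\log4/\log3$; for (D1) see [9]. **Throughout, $\Omega$ is a $D$-domain in Case N and a Lipschitz domain in Case T.** We write

$$\gamma=d-D,\qquad \delta(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega),\qquad \Omega_r=\{x\in\Omega:\delta(x)<r\}.$$

In Case T let $G$ be the extension of $g|_\Omega$ that minimizes $J$. In Case N put $G=g$.

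Let $\mathcal G$ be a bounded subset of $C^{2m}(\mathbb R^d)$. It may consist of a single function. The lower bounds need two nondegeneracy conditions.

**(A)** $\Delta^m g\not\equiv0$ in $\Omega$ for some $g\in\mathcal G$.

**(B)** At some $x_0\in\partial\Omega$, one of the following holds.

- (B1) Near $x_0$, $\Omega$ is one side of a $C^\infty$ hypersurface, with inner normal $e$ at $x_0$. For some $g\in\mathcal G$, the derivative $\partial_e^m g(x_0)$ is nonzero (Case N), or differs from the exterior limit of $\partial_e^mG$ at $x_0$ (Case T).
- (B2) We are in Case N, and there are finitely many $g_j\in\mathcal G$ whose forms $P_j(\xi)=(\xi\cdot\nabla)^mg_j(x_0)$ have no common real zero $\xi\ne0$.

For cubic splines, (B1) says that $g''$ is nonzero at an endpoint. Section 3 shows that these conditions are mild.

A sequence of designs is *regular* if, for large $n$,

$$\#\{i:t_i\in B(x,r)\}\asymp nr^d\qquad\text{for }x\in\overline\Omega,\quad n^{-1/(d+1)}\le r\le1.\tag{4}$$

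Lattice designs are regular. So, almost surely, are independent samples from a density bounded above and below, in which case (3) is taken conditionally on the design.

We minimize $\sup_{g\in\mathcal G}\mathrm{IMSE}$ in three ways:

- $R_1(n)$ is the infimum over $\lambda$ for the ordinary spline, on a given regular design.
- $R_2(n)$ is the infimum over all weights, on a given regular design.
- $R_3(n)$ is the infimum over all weights and all designs of $n$ points in $\overline\Omega$.

The benchmark is $n^{-4m/(4m+d)}$, the optimal rate for functions with $2m$ derivatives [16]. For $d=1$ it is the rate found in [12] when there is no boundary effect.

**THEOREM 1.** *Under* (B),

$$R_1(n)\asymp n^{-(2m+\gamma)/(2m+\gamma+d)}.\tag{5}$$

**THEOREM 2.** *Under* (A) *and* (B),

$$R_2(n)\asymp n^{-4m/(4m+d)}+n^{-(2m+\gamma)/(2m+d)}.\tag{6}$$

*For suitable constants $A,\eta>0$ this order is attained by*

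$$w_i=\frac An\,\min\{h,\ \ell+\eta\delta(t_i)\}^{-2m},\qquad h=n^{-1/(4m+d)},\quad \ell=n^{-1/(2m+d)}.\tag{7}$$

**THEOREM 3.** *Under* (A) *and* (B),

$$R_3(n)\asymp n^{-4m/(4m+d)}+n^{-(2m+\gamma)/(2m+D)}.\tag{8}$$

*This order is attained with equal weights, by a design that does not depend on $\mathcal G$.*

The upper bounds need neither (A) nor (B). Since $\mathcal G$ may be a single function, the lower bounds hold even if the weights and design are chosen with knowledge of $g$.

**COROLLARY.** *Assume* (A) *and* (B). *The benchmark rate is never attained by $R_1$. It is attained by $R_2$, respectively $R_3$, if and only if*

$$D\le\frac{d(2m+d)}{4m+d},\qquad\text{respectively}\qquad D\le \frac{d(6m+d)}{8m+d}.\tag{9}$$

*On a Lipschitz domain these conditions are $d\le2$ and $d\le4$, whatever the order $m>d/2$.*

In one dimension, Oehlert [11] reduced the boundary bias by weakening the penalty near the endpoints. The next theorem shows that this device does not lower the boundary terms in (6) and (8), even in combination with the other two.

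**THEOREM 4.** *In Case N assume* (B1), *so that $D=d-1$, and fix $K_0$. Replace $J(f)$ by $\int_\Omega\omega(\delta)|\nabla^mf|^2$, where $\omega\in C^1(0,\infty)$ is positive, may depend on $n$, and satisfies $0\le t\omega'(t)\le K_0\omega(t)$. Then, for large $n$ and uniformly in $\omega$ and the weights,*

$$\sup_{\mathcal G}\mathrm{IMSE}\ge\begin{cases}c\,n^{-(2m+1)/(2m+d)}&\text{for a regular design},\\ c\,n^{-(2m+1)/(2m+d-1)}&\text{for every design}.\end{cases}$$

If $\omega(0+)=0$, the minimization is over functions in $H^m_{\rm loc}(\Omega)$ with finite penalty, and the $t_i$ lie in $\Omega$.

The obstruction disappears if the penalty is allowed to be slightly nonlocal.

**THEOREM 5.** *In Case N, for every $\epsilon>0$ there is a nonnegative quadratic form $J_\epsilon$ on $H^m(\Omega)$, independent of $n$ and $\mathcal G$, such that*

$$|J_\epsilon(f)-J(f)|\le\epsilon\int_{\Omega_\epsilon}|\nabla^mf|^2\qquad\text{for all }f,\tag{10}$$

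*and such that, on a regular design and with suitable equal weights, the estimate with penalty $J_\epsilon$ has $\sup_{\mathcal G}\mathrm{IMSE}=O(n^{-4m/(4m+d)})$.*

The exponents have a simple interpretation. A bandwidth $\ell$ at the boundary leaves a bias of size $\ell^m$ on a layer of volume $\ell^\gamma$. It also uses $\ell^{-D}$ degrees of freedom. These contribute $\ell^{-D}/n$ to the variance on a regular design, and $\ell^{d-2D}/n$ if a fixed fraction of the observations is moved into the layer. The lower bounds show that no choice of weights or points, however irregular, improves on this balance.

For $d=1$, Theorem 1 goes back to Rice and Rosenblatt's later paper [13]. One-dimensional corrections are given in [5, 11]. Cox [3] and Utreras [17] obtained multivariate rates for equal weights and evenly spread points. Johnson [8] proved the corresponding gain of half an order for surface spline interpolation. In view of this work, the case $D=d-1$ of Theorem 1 serves here only as a baseline. Recent results relating superconvergence of kernel interpolation to boundary conditions can be found in [10, 18].

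The work closest to our upper bounds is that of Hangelbroek [6, 7]. He showed that extra knots near a smooth boundary restore the full order of noise-free surface spline approximation, and we take the idea of boundary refinement from that setting. We know of no earlier lower bounds valid for all weights and designs, nor of earlier exact rates for smoothing splines with a fractal boundary. The proofs use Savaré's translation argument [14] and weighted energy estimates in the manner of Agmon [2].

## 3. Examples

In Case N the unit ball of $C^{2m}$ satisfies (A) and (B2) on every $D$-domain: take $g_j$ proportional to $x_j^m$ near $x_0$. For $m=2$, a single function satisfies (B2) if its Hessian is definite at one boundary point.

Suppose that $\partial\Omega$ has a smooth piece with defining function $p$, as a ball or a cube does. Let $g=\chi p^m$, where $\chi$ is a cutoff near a point $x_0$ of that piece. In Case T the function $G$ vanishes outside $\Omega$, so (B1) holds in both cases. The functions violating (A), or violating (B1) at $x_0$, therefore lie in two proper closed subspaces of $C^{2m}$. This is the meaning of "generic" in the Introduction.

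Table I lists the exponents $a$ in the rates $n^{-a}$ given by Theorems 1–3.

**TABLE I**

| $d$ | $m$ | Boundary | Best $\lambda$ | Best weights | Best design | Benchmark |
|---|---|---|---|---|---|---|
| 1 | 2 | two points | 5/6 | 8/9 | 8/9 | 8/9 |
| 2 | 2 | Lipschitz | 5/7 | 4/5 | 4/5 | 4/5 |
| 2 | 2 | Koch (Case N) | 0.703 | 0.790 | 4/5 | 4/5 |
| 3 | 2 | Lipschitz | 5/8 | 5/7 | 8/11 | 8/11 |
| 5 | 3 | Lipschitz | 7/12 | 7/11 | 7/10 | 12/17 |
| 9 | 5 | Lipschitz | 11/20 | 11/19 | 11/18 | 20/29 |

Thus the weights (7) give the usual planar thin plate spline the full rate on any Lipschitz domain. In Case N with $d=m=2$, the critical boundary dimensions (9) are $6/5$ and $14/9$.

## 4. Proofs of Theorems

The norm of $L^2(U)$ is written $\|\cdot\|_U$, and $\|\cdot\|=\|\cdot\|_\Omega$. Constants may depend on $\Omega$, $m$, $\sigma$, $\mathcal G$ and the constants in (4). All bandwidths are assumed sufficiently small. Put

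$$\nu=\sum_i w_i\,(\text{unit mass at }t_i),\qquad Q(u,v)=J(u,v)+\int uv\,d\nu,\qquad Q(v)=Q(v,v).$$

Then $\hat f=\sum Y_is_i$, where $Q(s_i,v)=w_iv(t_i)$ for all $v\in\mathcal H$. The fit to the exact values of $\phi\in\mathcal H$ is $S\phi=\sum\phi(t_i)s_i$, and

$$Q(\phi-S\phi,v)=J(\phi,v).\tag{11}$$

With $b=G-SG$ we have

$$\mathrm{IMSE}=\|b\|^2+V,\qquad V=\sigma^2\sum_i\|s_i\|^2,\qquad Q(b,v)=J(G,v).\tag{12}$$

We collect some standard facts. By (D3), for $x\in\partial\Omega$ and $r\le R\le1$,

$$|\{y\in B(x,R):\operatorname{dist}(y,\partial\Omega)<r\}|\le Cr^\gamma R^D,\qquad |\Omega_r|\le Cr^\gamma .\tag{13}$$

Let $\zeta_r$ be smooth, with $0\le\zeta_r\le1$ and $|\nabla^k\zeta_r|\le Cr^{-k}$, equal to $1$ where $\delta\le r/4$ and to $0$ where $\delta\ge r/2$.

Every $v\in\mathcal H$ has an extension $\tilde v$ with $\|\nabla^m\tilde v\|^2_{\mathbb R^d}\le CJ(v)$. In Case T take $v$ itself. In Case N subtract a polynomial, use the Poincaré inequality and (D1), and add the polynomial back.

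Let $B=B(x,r)$ with $x\in\overline\Omega$ and $r\le1$. Since $m>d/2$, there is a polynomial $q$ of degree less than $m$ with

$$\sup_B|\tilde v-q|^2\le Cr^{2m-d}\|\nabla^m\tilde v\|_B^2.\tag{14}$$

By (D2) and compactness of the unit sphere of the polynomial space,

$$\sup_B|q|^2\le Cr^{-d}\|q\|^2_{\Omega\cap B(x,r/2)}.\tag{15}$$

Consequently

$$|v(x)|^2\le C\big(r^{-d}\|v\|^2+r^{2m-d}J(v)\big).\tag{16}$$

Finally, let $0\le\chi\le1$ be smooth with $|\nabla^k\chi|\le C\ell^{-k}$. Leibniz's rule gives

$$|\nabla^m(\chi^{2m}v)-\chi^{2m}\nabla^mv|\le C\chi^m\sum_{k<m}\ell^{k-m}\chi^k|\nabla^kv|.\tag{17}$$

If $\chi$ has compact support $U\subset\Omega$, then for every $\tau>0$

$$\sum_{k<m}\ell^{k-m}\|\chi^k\nabla^kv\|_U\le\tau\|\chi^m\nabla^mv\|+C_\tau\ell^{-m}\|v\|_U.\tag{18}$$

Indeed, integration by parts shows that $a_k=\ell^k\|\chi^k\nabla^kv\|_U$ satisfies $a_k^2\le Ca_{k-1}(a_k+a_{k+1})$, and (18) follows by induction.

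### Upper bounds

Define the boundary part of $J(G,v)$ by

$$\beta(v)=J(G,v)-\int_\Omega v\,(-\Delta)^mg .$$

It vanishes when $v$ has compact support in $\Omega$. It depends only on $v|_\Omega$, since in Case T the minimal extension $G$ is $J$-orthogonal to functions vanishing on $\Omega$.

**LEMMA 1.** *For small $r$, uniformly in $g\in\mathcal G$,*

$$|\beta(v)|\le Cr^{\gamma/2}\big(r^{-m}\|v\|_{\Omega_r}+J(v)^{1/2}\big),\tag{19}$$

$$|J(G,v)|\le Cr^{\gamma/2}\big(r^{-m}\|v\|+J(v)^{1/2}\big).\tag{20}$$

*Proof.* Since $\gamma/2<m$, (20) follows from (19).

In Case N split $\nabla^mg$ into $\zeta_r\nabla^mg$ and $(1-\zeta_r)\nabla^mg$. The first part contributes at most $C|\Omega_r|^{1/2}J(v)^{1/2}$ to $J(g,v)$. After $m$ integrations by parts, the second contributes $\int_\Omega v(-\Delta)^mg$, up to an error of at most $Cr^{-m}\int_{\Omega_r}|v|$. Now use (13).

In Case T we may assume that $g$ has a fixed compact support. The function $u=G-g$ vanishes on $\Omega$ and is bounded in $H^m_{\rm loc}$. Each boundary point is the center of a ball $B$ for which there is an open cone $\Gamma$ with $(\Omega\cap3B)+y\subset\Omega$ for all small $y\in\Gamma$. Choose $\chi\in C_c^\infty(3B)$ with $0\le\chi\le1$ and $\chi=1$ on $2B$, and put $z=\chi\,(u(\cdot+y)-u)$. This function vanishes on $\Omega$, so

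$$J(z)=J(G+z)-J(G)=J(u+z)-J(u)+2\int z(-\Delta)^mg.$$

The last integral is $O(|y|)$. Also, $\nabla^m(u+z)$ differs by $O(|y|)$ in $L^2$ from $\chi\nabla^mu(\cdot+y)+(1-\chi)\nabla^mu$. By convexity,

$$J(u+z)-J(u)\le\int(\chi(\cdot-y)-\chi)|\nabla^mu|^2+C|y|\le C|y|.$$

Every small vector is a difference of two vectors of $\Gamma$ of comparable length. Hence $F=\nabla^mG$ satisfies $\|F(\cdot+y)-F\|_U\le C|y|^{1/2}$ for all small $y$, on a fixed neighborhood $U$ of $\partial\Omega$.

The mollification $F_r$ of $F$ at scale $r$ thus has $\|F-F_r\|_U\le Cr^{1/2}$ and $\|\nabla^mF_r\|_U\le Cr^{1/2-m}$. For $v_1\in H^m(\mathbb R^d)$ with compact support in $U$, it follows that

$$|J(G,v_1)|\le Cr^{1/2}\big(\|\nabla^mv_1\|_U+r^{-m}\|v_1\|_U\big).$$

Take for $v_1$ Stein's extension of $(\zeta_rv)|_\Omega$, multiplied by a fixed cutoff in $U$ equal to $1$ near $\partial\Omega$. Stein's operator is bounded on both $L^2$ and $H^m$ [15, Chap. VI]. Interpolation of derivatives on balls of radius $r/8$ covering the support of $\nabla\zeta_r$ gives

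$$\|v_1\|_U\le C\|v\|_{\Omega_r},\qquad \|\nabla^mv_1\|_U\le C\big(r^{-m}\|v\|_{\Omega_r}+J(v)^{1/2}\big).$$

Since $\beta(v)=\beta(v_1)$, (19) follows. ∎

We next introduce a variable bandwidth. Let $\tilde\delta\asymp\delta$ be a regularized distance, smooth in $\Omega$, with $|\nabla^k\tilde\delta|\le C\delta^{1-k}$ [15, Chap. VI]. Let $\theta$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\ell\le h$ and $0<\eta<1$ put

$$\rho(x)=\ell+\int_0^{\eta\tilde\delta(x)}[\theta(s/\ell)-\theta(s/h)]\,ds .$$

Then $\rho=\ell$ outside a compact subset of $\Omega$, and $\rho\asymp\eta\delta$ on the support of $\nabla\rho$. With constants independent of $\eta$, $\ell$ and $h$,

$$\rho\asymp\min\{h,\ell+\eta\delta\},\qquad|\nabla^k\rho|\le C\eta\rho^{1-k}\quad(1\le k\le m).\tag{21}$$

We take $\eta$ so small that $|\nabla\rho|\le1/2$.

**LEMMA 2.** *There are $\kappa\in(0,1/4]$ and $\eta>0$, depending only on $\Omega$ and $m$, such that the condition*

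$$\nu\big(B(y,\kappa\rho(y))\big)\ge\rho(y)^{d-2m}\qquad(y\in\Omega)\tag{22}$$

*implies, for all $u,v\in\mathcal H$,*

$$\sup_{\overline\Omega}\rho^{d-2m}v^2+\sum_{k\le m}\|\rho^{k-m}\nabla^kv\|^2\le CQ(v),\tag{23}$$

$$\|u\|\le C\sup_{Q(v)\le1}Q(u,\rho^mv).\tag{24}$$

*Proof.* Let $B=B(x,r)$ with $x\in\overline\Omega$ and $r=\rho(x)$, and take $q$ as in (14). By (15) there is $y\in\Omega\cap B(x,r/2)$ with $|q(y)|\ge c\sup_B|q|$. Since $|\nabla q|\le Cr^{-1}\sup_B|q|$ on $B$, for small $\kappa$ we have $|q|\ge\frac c2\sup_B|q|$ on $B(y,\kappa\rho(y))\subset B$. So (22) and (14) give

$$r^{d-2m}\sup_B\tilde v^2\le C\Big(\int_Bv^2d\nu+\|\nabla^m\tilde v\|_B^2\Big).$$

By interpolation on $B$, the right side also bounds $r^{2k-2m}\|\nabla^k\tilde v\|_B^2$. Summing over a Besicovitch covering by such balls proves (23), with a constant independent of $\eta$.

By (21) and (23),

$$\|\rho^{\mp m}\nabla^m(\rho^{\pm m}v)-\nabla^mv\|_{\mathcal O}\le C\eta\,Q(v)^{1/2}.\tag{25}$$

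In the $\nu$-integral of $Q(\rho^{-m}v,\rho^mv)$ the powers of $\rho$ cancel. Hence $Q(\rho^{-m}v,\rho^mv)\ge Q(v)/2$ for small $\eta$. With $v=\rho^mu$ this shows that $Q(\rho^mu)^{1/2}$ is at most twice the supremum in (24). Finally, $\|u\|\le CQ(\rho^mu)^{1/2}$ by (23). ∎

*Proof of the upper bounds in Theorems 1–3.* Fix $\kappa$ and $\eta$ as in Lemma 2, and suppose that (22) holds. Since $\beta(\rho^mv)=\ell^m\beta(v)$, relations (12), (19) and (23) give

$$Q(b,\rho^mv)=\int_\Omega\rho^mv(-\Delta)^mg+\ell^m\beta(v)\le C(h^{2m}+\ell^{m+\gamma/2})\,Q(v)^{1/2}.$$

Therefore

$$\|b\|^2\le C(h^{4m}+\ell^{2m+\gamma}).\tag{26}$$

Let $Z\subset\overline\Omega$ be a maximal set for which the balls $B(z,\kappa\rho(z)/4)$ are disjoint. Every ball $B(y,\kappa\rho(y))$ with $y\in\overline\Omega$ then contains a point of $Z$. By (13) and (21), the number of $z$ with $r\le\rho(z)<2r$ is $O(r^{-D})$ if $r\le ch$, and it is always $O(r^{-d})$. Below, $h$ and $\ell$ are negative powers of $n$, so that $\log(1/\ell)=O(h^{-d/2})$. Summation over dyadic $r$ gives

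$$\#Z\le C(h^{-d}+\ell^{-D}),\qquad W:=\sum_{z\in Z}\rho(z)^{d/2}\le C(h^{-d/2}+\ell^{d/2-D}).\tag{27}$$

On a regular design, weights of the form (7) satisfy (22) if $A$ is large. By (23) and (24),

$$\|s_i\|\le Cw_i\rho(t_i)^{2m-d/2}\le Cn^{-1}\rho(t_i)^{-d/2}.$$

The balls $B(z,\rho(z))$ cover $\overline\Omega$, and each contains $O(n\rho(z)^d)$ design points. Thus $V\le C\,\#Z/n$, and

$$\mathrm{IMSE}\le C\big(h^{4m}+n^{-1}h^{-d}+\ell^{2m+\gamma}+n^{-1}\ell^{-D}\big).$$

The values of $h$ and $\ell$ in (7) give the upper bound in (6). The choice $h=\ell=n^{-1/(2m+\gamma+d)}$ makes the weights equal and gives the upper bound in (5).

For Theorem 3 take $h=n^{-1/(4m+d)}$ and $\ell=n^{-1/(2m+D)}$. Since $\#Z=o(n)$, we can distribute the $n$ observations over $Z$ with $n_z\ge n\rho(z)^{d/2}/(2W)$ of them at $z$. Give each the weight $\ell^{d-2m}$. Then (22) holds.

Let $\phi_z$ be a scaled bump function supported in $B(z,\kappa\rho(z)/4)$, with $\phi_z(z)=1$. If $t_i=z$, then $s_i=S\phi_z/n_z$. By (11) and (25),

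$$Q(\phi_z-S\phi_z,\rho^mv)=J(\phi_z,\rho^mv)\le C\rho(z)^{d/2}Q(v)^{1/2}.$$

Hence $\|S\phi_z\|\le C\rho(z)^{d/2}$ by (24), and

$$V\le C\sum_z\rho(z)^d/n_z\le CW^2/n\le Cn^{-1}(h^{-d}+\ell^{d-2D}).$$

Together with (26), this is the upper bound in (8). ∎

### Lower bounds

The design and weights are now arbitrary. Call a ball $B(x,\ell)$ with $x\in\overline\Omega$ *$K$-light* if its $\nu$-measure is at most $K\ell^{d-2m}$, and *$K$-heavy* otherwise. We show that heavy balls force variance and light balls force bias.

**LEMMA 3.** *There is a constant $K$ with the following property. If $N\ge1$ balls of radius $\ell$ are $K$-heavy, and their doubles are disjoint and contain $n'$ design points in all, then*

$$V\ge c\,\ell^dN^2/n'.\tag{28}$$

*Proof.* Let $B$ be one of the balls, and let $n_B$ be the number of design points in $2B$. Choose $\phi\in C_c^\infty(2B)$ with $0\le\phi\le1$, $\phi=1$ on $B$, and $J(\phi)\le C_1\ell^{d-2m}$. Comparing $u=S\phi$ with the competitor $\phi$ in (2) gives

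$$\int(u-\phi)^2d\nu+J(u)\le C_1\ell^{d-2m}.$$

With $K=4C_1$, it follows that $u(t_i)\ge1/2$ for some $t_i\in B$. Apply (16) at this point, with $r$ a small multiple of $\ell$, to get $\|u\|^2\ge c\ell^d$. Since $u=\sum\phi(t_i)s_i$, the Cauchy–Schwarz inequality gives

$$\sum_{t_i\in2B}\|s_i\|^2\ge c\ell^d/n_B.\tag{29}$$

Now sum over the balls and use $\sum1/n_B\ge N^2/n'$. ∎

Under (B1), let the list $(g_j)$ consist of the single function occurring there.

**LEMMA 4.** *Assume* (B). *There is a ball $B_0$ centered at $x_0$ such that, for small $\ell$ and every $x\in\partial\Omega\cap B_0$, some index $j$ and some $\phi_x\in C_c^\infty(B(x,\ell))$ satisfy*

$$J(G_j,\phi_x)=\ell^d,\qquad|\nabla^k\phi_x|\le C\ell^{m-k}\quad(0\le k\le m+1).\tag{30}$$

*Proof.* Put $F_j=1_{\mathcal O}\nabla^mG_j$. If the assertion fails, there are boundary points $x_k\to x_0$ and radii $\ell_k\to0$ such that

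$$\int F_j(x_k+\ell_ky)\cdot\nabla^m\phi(y)\,dy\to0$$

for every $j$ and every test function $\phi$ on the unit ball. Any $L^1$ limit $F_j^*$ of the rescaled fields then satisfies $\operatorname{div}^mF_j^*=0$ in that ball.

Under (B1), $F_j$ is continuous up to the boundary from each side near $x_0$. In Case T this follows from $H^{2m}$ regularity for the Dirichlet problem at a smooth boundary [1]: the function $G-g$ has zero Dirichlet data, its $m$th Laplacian is bounded outside $\overline\Omega$, and $H^{2m}\subset C^m$. The limit $F_j^*$ is therefore constant on each side of the plane $y\cdot e=0$, and $F_j^*\cdot e^{\otimes m}$ has a nonzero jump. But $\operatorname{div}^mF_j^*$ is the $m$th normal derivative of this step function, which is not zero.

Under (B2), the rescaled indicators of $\Omega$ are equicontinuous under translation in $L^1$, by (13). A subsequence converges in $L^1$ to an indicator $\chi$, which is not constant, by (D2). We obtain $P_j(\partial)\chi=0$ for all $j$. Thus $\chi$ is annihilated by the elliptic operator $\sum P_j(\partial)^2$ and is smooth, a contradiction. ∎

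**LEMMA 5.** *Assume* (B), *and fix $K,c_1>0$. If at least $c_1\ell^{-D}$ disjoint balls $B(x,\ell)$ with $x\in\partial\Omega\cap B_0$ are $K$-light, then $\|b\|^2\ge c\ell^{2m+\gamma}$ for one of the $g_j$.*

*Proof.* The same $j$ serves in Lemma 4 for $N\ge c\ell^{-D}$ of the balls. Let $g=g_j$, and let $\phi$ be the sum of the corresponding $\phi_x$. Then $Q(b,\phi)=J(G,\phi)=N\ell^d$, while lightness gives $Q(\phi)\le CN\ell^d$. By the Cauchy–Schwarz inequality, $Q(b)\ge c\ell^\gamma$.

On the other hand, (12) and (20) give

$$Q(b)=J(G,b)\le Cr^{\gamma/2-m}\|b\|+Cr^{\gamma/2}Q(b)^{1/2}.$$

If $r$ is a sufficiently small fixed multiple of $\ell$, the last term is at most $Q(b)/2$. Hence $\|b\|\ge c\ell^{m-\gamma/2}Q(b)\ge c\ell^{m+\gamma/2}$. ∎

**LEMMA 6.** *Fix $K,c_1>0$. If $B=B(x,\ell)\subset\Omega$ is $K$-light and $|\Delta^mg|\ge c_1$ on $B$, then $\|b\|_B^2\ge c\ell^{4m+d}$.*

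*Proof.* By (12), the function $u(y)=\ell^{-2m}b(x+\ell y)$ satisfies $(-\Delta)^mu+u\nu^*=f^*$ in the unit ball. Here $\nu^*$ is a nonnegative measure of mass at most $K$, and $f^*$ has constant sign with $c_1\le|f^*|\le C$. Let $a$ be the $L^2$ norm of $u$ on the unit ball.

Test the equation with $\chi^{2m}u$, where the cutoff $\chi$ equals $1$ on $B(0,1/2)$, and discard the nonnegative term containing $\nu^*$. By (17) and (18), $\int\chi^{2m}|\nabla^mu|^2\le C(a^2+a)$. So $|u|\le C(a+a^{1/2})$ on $B(0,1/2)$. Testing next with a fixed nonnegative bump in $B(0,1/2)$ gives $c_1\le C(1+K)(a+a^{1/2})$. Thus $a\ge c$. ∎

*Proof of the lower bounds in Theorems 1–3.* Take $K$ from Lemma 3.

By (A) there are $N\asymp\ell^{-d}$ balls of radius $\ell$, with disjoint doubles, in a part of $\Omega$ where $|\Delta^mg|\ge c_1$. At least half are light or at least half are heavy. Lemmas 6 and 3 give

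$$\sup_{\mathcal G}\mathrm{IMSE}\ge c\min\{\ell^{4m},\ n^{-1}\ell^{-d}\}.$$

With $\ell=n^{-1/(4m+d)}$ this is the first term in (6) and (8).

By (D3) there are $N\asymp\ell^{-D}$ balls centered on $\partial\Omega\cap B_0$ with disjoint doubles. In the same way, Lemmas 5 and 3 give

$$\sup_{\mathcal G}\mathrm{IMSE}\ge c\min\{\ell^{2m+\gamma},\ \ell^{d-2D}/n'\},\tag{31}$$

where $n'$ counts the design points in the doubles. Always $n'\le n$, and $\ell=n^{-1/(2m+D)}$ gives the second term in (8). For a regular design and $\ell=n^{-1/(2m+d)}$ we have $n'\le Cn\ell^\gamma$, which gives the second term in (6).

For Theorem 1 take $\ell=n^{-1/(2m+\gamma+d)}$. If every ball of radius $\ell$ centered in $\overline\Omega$ is $K$-heavy, Lemma 3 gives $V\ge cn^{-1}\ell^{-d}$. Otherwise, by (4) and the equality of the weights, all these balls are $CK$-light, and Lemma 5 applies. Either alternative gives (5). ∎

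*Proof of the Corollary.* The statement on $R_1$ holds because $\gamma<2m$. Comparing the exponents in (6) and (8) gives (9). For $D=d-1$ the conditions become $d(2m-1)\le4m$ and $d(2m-1)\le8m$. The first holds for $d\le2$, and fails for $d\ge3$ because then $m\ge2$. The second holds for $d\le4$, and fails for $d\ge5$ because then $m\ge3$. ∎

### Changes of the penalty

*Proof of Theorem 4.* It suffices to prove (31), with $\gamma=1$. In this proof $J$, $Q$ and $S$ refer to the new penalty, and constants may depend on $K_0$. We may assume that all $s_i$ belong to $L^2(\Omega)$, since otherwise $V=\infty$. Multiply (2) by a constant so that $\omega(\ell)=1$. Then $\omega(t)$ lies between $1$ and $(t/\ell)^{K_0}$.

Lemma 4 remains true, uniformly in $\omega$. Indeed, a subsequence of the profiles $\omega(\ell\,\cdot)$ converges locally uniformly on $(0,\infty)$ to a positive function $\omega^*$. Extend it by zero to the negative axis. The limit field is $\omega^*(y\cdot e)\nabla^mg(x_0)$. Its $m$-fold divergence is nonzero, because $\partial_e^mg(x_0)\ne0$ and $\omega^*$ is not a polynomial on $(-1,1)$.

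We claim that, for every $\tau>0$,

$$|J(\phi_x,v)|\le\ell^{d/2}\big(\tau J(v)^{1/2}+C_\tau\ell^{-m}\|v\|\big),\tag{32}$$

$$|J(g,v)|\le\ell^{1/2}\big(\tau J(v)^{1/2}+C_\tau\ell^{-m}\|v\|\big)\quad\text{if }v=0\text{ outside }\Omega_{4\ell}.\tag{33}$$

Both left sides have the form $|\int_\Omega\omega(\delta)\Phi\cdot\nabla^mv|$, with $\Phi=\nabla^m\phi_x$ or $\Phi=\zeta_{16\ell}\nabla^mg$. Put $M=\ell^d$ or $M=\ell$, respectively. For small $s$, the part $\zeta_{s\ell}\Phi$ contributes at most $C(sM)^{1/2}J(v)^{1/2}$.

The remaining field $\omega(\delta)(1-\zeta_{s\ell})\Phi$ has Lipschitz constant at most $C_s/\ell$ and is supported where $\delta\ge s\ell/4$. Mollify it at scale $s'\ell$, with $s'<s/8$. Since $\omega(\delta)\ge c_s$ on the resulting support, the error is at most $C_ss'M^{1/2}J(v)^{1/2}$. Integration by parts bounds the mollified term by $C_{s,s'}M^{1/2}\ell^{-m}\|v\|$. Choosing $s$ and then $s'$ small proves the claim.

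Next, let $0\le\chi_x\le1$ be a scaled cutoff, equal to $1$ on $B(x,\ell)$ and supported in $B(x,2\ell)$. Then

$$J(\chi_xv)\le C\big(\ell^{-2m}\|v\|^2+J(v)\big).\tag{34}$$

To see this, note that the sets $\{\delta>s\}$, $0\le s\le\ell$, have uniformly smooth boundaries near $x_0$. After shrinking $B_0$, the usual interpolation inequality gives

$$\int_{\delta>s}|\nabla^m(\chi_xv)|^2\le C\Big(\ell^{-2m}\|v\|^2+\int_{\delta>s}|\nabla^mv|^2\Big).$$

Integrate in $s$ against the probability measure on $[0,\ell]$ with distribution function $\omega$. This produces the weight $\min\{\omega(\delta),1\}$, which is comparable to $\omega(\delta)$ on the support of $\chi_x$. So (34) follows.

Take the balls used for (31), and put $u_x=S\phi_x$. Call $x$ *active* if $\|u_x\|\ge a\ell^{m+d/2}$, where the constant $a>0$ will be fixed below. Since $|\phi_x|\le C\ell^m$, an active point satisfies (29). If half the points are active, (31) follows as in Lemma 3.

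Suppose instead that half are inactive. For such $x$, (11) and (32) give

$$J(u_x)+\int(\phi_x-u_x)^2d\nu=J(\phi_x,u_x)\le\tau\ell^{d/2}J(u_x)^{1/2}+C_\tau a\ell^d.$$

The left side is therefore at most $(\tau^2+2C_\tau a)\ell^d$. By (34), choosing $\tau$ and then $a$ small makes $J(\chi_xu_x)/\ell^d$ as small as we please. The function $v_x=\phi_x-\chi_xu_x=\chi_x(\phi_x-u_x)$ then satisfies

$$Q(v_x)\le C\ell^d,\qquad Q(b,v_x)=J(g,v_x)\ge\ell^d/2.$$

The $v_x$ have disjoint supports, on which $\chi:=\zeta_{8\ell}$ equals $1$. Summing and using the Cauchy–Schwarz inequality, we obtain

$$I:=\int_\Omega\chi^{2m}\omega(\delta)|\nabla^mb|^2+\int\chi^{2m}b^2d\nu\ge c\ell .\tag{35}$$

Now let $v=\chi^{2m}b$. The left side of (17), applied to $b$, is supported where $2\ell\le\delta\le4\ell$. Estimate it by (18) with the cutoff $\chi(1-\zeta_{4\ell})$. This cutoff equals $\chi$ on that set, and $\omega(\delta)\asymp1$ on its support. We find

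$$Q(b,v)\ge I/2-C\ell^{-2m}\|b\|^2,\qquad J(v)\le C(I+\ell^{-2m}\|b\|^2).$$

Since $Q(b,v)=J(g,v)$, (33) and Young's inequality give $I\le C\tau^2\ell+C_\tau'\ell^{-2m}\|b\|^2$ for every $\tau>0$. For small $\tau$, comparison with (35) yields $\|b\|^2\ge c\ell^{2m+1}$. This proves (31). ∎

*Proof of Theorem 5.* We may assume $\epsilon\le1/2$. Near the boundary we shall penalize the difference between $\nabla^mf$ and an extrapolation of it from further inside.

Let $r_k=2^{-k}\epsilon$ for $k\ge1$, and let $X_k$ be a maximal $r_k$-separated subset of $\partial\Omega$. By (D2) and (13), for each $x\in X_k$ there is a ball $U_{kx}\subset\Omega\cap B(x,r_k)$ of radius $cr_k$ on which $\delta\ge cr_k$. These balls have bounded overlap.

Let $P_{kx}u$ be the averaged Taylor polynomial of $u$ of degree $m-1$ on $U_{kx}$ [4]. The operator $P_{kx}$ reproduces polynomials of degree less than $m$. Its kernel is smooth and supported in $U_{kx}$ in the variable of integration. For the other variable in $B(x,3r_k)$, its derivatives of order $j$ are $O(r_k^{-d-j})$.

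Let $(\theta_{kx})_{x\in X_k}$ be a nonnegative smooth partition of unity on $\Omega_{r_k}$, subordinate to the balls $B(x,3r_k)$, with $|\nabla^j\theta_{kx}|\le Cr_k^{-j}$. For a small $\tau>0$ define

$$\varphi_{kx}=(\zeta_{\tau r_k}-\zeta_{\tau r_{k+1}})\theta_{kx},\qquad Tu=\sum_{k,x}\varphi_{kx}P_{kx}u,\qquad J_\epsilon(f)=\|(I-T)\nabla^mf\|^2,$$

where $T$ acts on each component. The $\varphi_{kx}$ are nonnegative and sum to $\zeta_{\tau r_1}\le1$ in $\Omega$. By (13), $\int\varphi_{kx}\le C\tau^\gamma r_k^d$. Hence

$$\|Tu\|^2\le\sum_{k,x}\int\varphi_{kx}|P_{kx}u|^2\le C\tau^\gamma\sum_{k,x}\|u\|^2_{U_{kx}}\le C\tau^\gamma\|u\|^2_{\Omega_\epsilon}.$$

As $Tu$ vanishes outside $\Omega_\epsilon$, (10) holds for small $\tau$. Fix such a $\tau$.

Let $u=\nabla^mg\in C^m$. Then

$$z:=(I-T)u=(1-\zeta_{\tau r_1})u+\sum_{k,x}\varphi_{kx}(u-P_{kx}u).$$

On the support of $\varphi_{kx}$ we have $\delta\asymp r_k$, so Taylor's theorem gives $|\nabla^jz|\le C\delta^{m-j}$ for $j\le m$. The kernel bounds give the same estimates for $T^*z=\sum P_{kx}^*(\varphi_{kx}z)$, and hence for $F=(I-T^*)z$. It follows that $\|\zeta_rF\|_{H^m(\Omega)}\le C|\Omega_r|^{1/2}\to0$ as $r\to0$. Thus $F\in H_0^m(\Omega)$, and integration by parts produces no boundary term:

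$$|J_\epsilon(g,v)|=\Big|\int_\Omega F\cdot\nabla^mv\Big|=\Big|\int_\Omega v\operatorname{div}^mF\Big|\le C\|v\|.\tag{36}$$

Take $h=n^{-1/(4m+d)}$ and $w_i=A/(nh^{2m})$ with $A$ large. Let $Q_\epsilon$ be the form $Q$ with $J_\epsilon$ in place of $J$. By (10), $Q_\epsilon\asymp Q$, so (23) holds for $Q_\epsilon$ with $\rho\equiv h$. The bias of the new estimate satisfies

$$\|b\|^2\le Ch^{2m}Q_\epsilon(b)=Ch^{2m}J_\epsilon(g,b)\le Ch^{2m}\|b\|.$$

Also $Q_\epsilon(s_i)=w_is_i(t_i)\le Cw_ih^{m-d/2}Q_\epsilon(s_i)^{1/2}$, whence $\|s_i\|\le Cn^{-1}h^{-d/2}$. Therefore $\mathrm{IMSE}\le C(h^{4m}+n^{-1}h^{-d})$, as required. ∎

## 5. Final Remarks

The theorems give orders of magnitude and do not identify constants. The constant in Theorem 5 depends on $\epsilon$. The lower bounds do not cover weights or designs that are functions of the observations.

The thin plate spline on a fractal domain remains open. There $\nabla^mG$ is determined by an exterior Dirichlet problem and need not be bounded. We expect the exponents to depend on the distribution of its energy along the boundary as well as on $D$.
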